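\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Optimal Regret for Continuous Time Bandits\\ With Sampling Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the continuous time multi-arm bandit problem (CTMAB) of Vaze and Hanawal, in which a learner chooses which Bernoulli arm to sample and when, and pays for sampling quickly. Let $T$ be the normalized horizon, $\mu$ the best mean, and $\Delta$ the gap to the second-best mean. The known regret bounds are $O(\mu^{-1}\log^2T)$ for one arm and $O(K\mu\Delta^{-2}\log T+K^2\mu^{-1}\log^2T)$ for $K$ arms. For one arm, we show that the minimax regret over all $\mu\in[0,1]$ is $\frac12\log T-\log\log T+O(1)$. For $K$ arms, we give one algorithm, which does not know $T$, with three optimality properties. Its regret is $O\big(\frac{K\mu}{\Delta}\log(2+\frac{\Delta^2T}{K})\big)$ once $T\ge K/(\mu\Delta^2)$. Its worst-case regret is $O(\sqrt{KT})$. Its asymptotic coefficient of $\log T$ is the Lai--Robbins constant plus $(1-\mu)/2$. We prove matching lower bounds for all three, the last for almost every instance. The results also show that the previously stated lower bound $\Omega(K\mu/\Delta^2)$ is incorrect.
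\end{abstract}

\section{Introduction}

In the discrete-time multi-arm bandit problem (DMAB) \cite{LS}, the number of plays is fixed, and the learner only decides how to divide them among $K$ arms. Vaze and Hanawal \cite{VH} introduced a continuous time version (CTMAB), in which the learner also chooses the sampling instants in $[0,T]$. A sample taken after a wait of length $\tau$ costs $\lambda/\tau$. Their motivating example is a platform that hands jobs to agents of unknown quality and charges more when jobs arrive faster.

An oracle that knows the means samples the best arm at a frequency proportional to its mean $\mu$. A learner must therefore find both the best arm and the value of $\mu$, and the problem is non-trivial even for $K=1$. Only the ratio $T/\lambda$ matters, so we take $\lambda=1$.

The algorithms of \cite{VH} first learn and then exploit, and they need to know $T$. Their regret is $O(\mu^{-1}\log^2T)$ for one arm \cite[Theorem 5]{VH}. For $K$ arms with gap $\Delta$ it is
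\begin{equation}\label{eq:old}
O\Big(\frac{K\mu}{\Delta^2}\log T+\frac{K^2}{\mu}\log^2T\Big)
\end{equation}
\cite[Theorem 8]{VH}. We know of no later improvement. Lower bounds stated in \cite{VH} suggest that the factors $1/\mu$ and $1/\Delta^2$ are unavoidable. We show that both can be avoided, and we determine the optimal regret.

\medskip\noindent{\bf Our contributions.}

1. For a single arm, a one-line rule that does not use $T$ has regret at most $\frac{1-\mu}{2}\log(1+T/2)+1$, for every $\mu$ and $T$. A variant that uses $T$ has worst-case regret $\frac12\log T-\log\log T+O(1)$. No algorithm improves on this by more than an additive constant (Theorems \ref{thm:ub1} and \ref{thm:lb1}).

2. For multiple arms, we replace \eqref{eq:old} by $O\big(\frac{K\mu}{\Delta}\log(2+\frac{\Delta^2T}{K})\big)$ when $T\ge K/(\mu\Delta^2)$. For shorter horizons there is one more term, which is $O(K\log(2+T/K))$. The same algorithm has regret $O(\sqrt{KT})$ on every instance. Both rates are optimal up to absolute constants (Theorems \ref{thm:ubK} and \ref{thm:lbK}). The algorithm does not use $T$, which answers a question raised in \cite[Remark 10]{VH}.

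3. We find the exact asymptotic cost of learning. Let $d$ be the Bernoulli Kullback--Leibler divergence. For a vector of means $\nu=(\mu_1,\dots,\mu_K)$ with maximum $\mu$, put
\begin{equation}\label{eq:c}
c(\nu)=\frac{1-\mu}{2}+\sum_{k:\,\mu_k<\mu}\frac{\mu-\mu_k}{d(\mu_k,\mu)} .
\end{equation}
The same algorithm has regret at most $(c(\nu)+o(1))\log T$. A consistent algorithm can have a smaller coefficient only on a Lebesgue-null set of instances (Theorem \ref{thm:asym}).

\subsection{Related Works}

\noindent{\bf Time and cost in bandits:} The model and the oracle are those of \cite{VH}, which is the closest work. In \cite{Gyorgy,Cayci} a play occupies a random amount of time, and in \cite{BwK} it consumes a limited resource. In those models the learner does not pay a price that depends on a freely chosen sampling frequency.

\smallskip\noindent{\bf Index policies:} Our rule for choosing arms is not new. It is a KL upper confidence bound \cite{Lai,GC} with the exploration rate of MOSS \cite{AB} in its anytime form \cite{DP}. Close relatives are known to be both minimax and asymptotically optimal for the DMAB \cite{MG,GHMS}, and Honda \cite{Honda} proved asymptotic optimality of KL-UCB+ without extra exploration. Worst-case DMAB bounds that shrink with $\mu$ appear in \cite{QJZ}. Our analysis of the arm choices follows the pattern of these papers. We give it in full because we need the dependence on $\mu$ and tail estimates as well as expectations. Tails matter here because the regret of optimized index policies is heavy-tailed \cite{FG}, and a run of poor rewards also slows our sampling.

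\smallskip\noindent{\bf Sequential estimation:} Our rule for choosing sampling times is an add-constant estimator in the tradition of Laplace's rule of succession. The term $\frac{1-\mu}{2}\log T$ is a counterpart of the $\frac12\log n$ redundancy of universal coding, and our almost-everywhere lower bound uses Rissanen's argument \cite{Ris}. The lower bounds for the arm choices use the usual change of measure \cite{LR,BPR,LS}.

\section{The Model}

An instance is a vector $\nu=(\mu_1,\dots,\mu_K)\in[0,1]^K$. Arm $k$ gives independent Bernoulli$(\mu_k)$ rewards. We write $\mu=\max_k\mu_k$ and $\Delta_k=\mu-\mu_k$, and in the analysis we label a best arm as arm $1$.

Let $t_0=0$. At time $t_{n-1}$ the algorithm uses its past observations and private randomness to choose an arm $A_n$ and a {\bf pace} $x_n>0$. It samples $A_n$ at time $t_n=t_{n-1}+2/x_n$, receives the reward $X_n$, and pays $1/(t_n-t_{n-1})=x_n/2$. This is the model of \cite{VH}, with the wait expressed through the pace. An algorithm can stop by choosing a wait that ends after $T$. It is {\bf anytime} if it does not use $T$.

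Let $N=\sup\{n:t_n\le T\}$. Let $N_k(n)$ be the number of plays of arm $k$ among the first $n$ samples, and put
\[
S_n=\sum_{i\le n}X_i,\qquad D_n=\sum_{i\le n}\Delta_{A_i}.
\]
The oracle plays a best arm at pace $\mu$ and earns $\mu^2T/4$ \cite[Proposition 2]{VH}.\footnote{Rounding the oracle's number of samples to an integer lowers this value by at most $1/(4T)$.} The {\bf regret} is
\[
\R_\nu(T)=\E W,\qquad W=\frac{\mu^2T}{4}-\sum_{n\le N}\Big(\mu_{A_n}-\frac{x_n}{2}\Big),
\]
with $W=\infty$ if $N=\infty$. The loss from one sample at pace $x$ is
\[
\ell(x)=\frac{(x-\mu)^2}{2x}=\frac x2-\mu+\frac{\mu^2}{2x}.
\]

\begin{prop}\label{prop:dec}
For every algorithm, on $\{N<\infty\}$,
\begin{gather}
W=D_N+\sum_{n\le N}\ell(x_n)+\frac{\mu^2}{4}(T-t_N),\label{eq:id}\\
D_N+\frac{(N-\mu T/2)^2}{T}\ \le\ W\ \le\ D_N+\sum_{n\le N+1}\ell(x_n)+\mu.\label{eq:sand}
\end{gather}
\end{prop}
\begin{proof}
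The identity follows from $\mu^2t_N/4=\sum_{n\le N}\mu^2/(2x_n)$. Its last term is at most $\mu^2/(2x_{N+1})\le\ell(x_{N+1})+\mu$, which gives the upper bound. By Cauchy--Schwarz the total sampling cost is at least $N^2/T$, which gives the lower bound.
\end{proof}

Logarithms are natural, $\log^+=\max\{\log,0\}$, and $1/0=\infty$. The letter $C$ denotes an absolute constant that may change from line to line.

\section{CTMAB with A Single Arm}

\subsection{Algorithm \textsc{Pace}}

{\bf Algorithm \textsc{Pace}$(a)$:} Given $a\ge0$, take sample $n$ at pace
\[
x_n=\frac{1}{n+a}\quad\text{if }S_{n-1}=0,\qquad\qquad x_n=\frac{S_{n-1}+1}{n}\quad\text{otherwise}.
\]
There is no separate learning period. While all rewards are zero, the pace decays like $1/n$. The roughly $1/\mu$ samples needed to discover the scale of $\mu$ therefore cost only about $\frac12\log(1/\mu)$.

\begin{theorem}\label{thm:ub1}
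Let $K=1$ and $\mu\in[0,1]$.
\begin{enumerate}
\item[(i)] For all $T>0$, the anytime algorithm \textsc{Pace}$(0)$ satisfies
\[
\R_\mu(T)\le\frac{1-\mu}{2}\log\Big(1+\frac T2\Big)+1 .
\]
\item[(ii)] For all $T\ge3$, \textsc{Pace}$(\frac12\log T)$ satisfies $\R_\mu(T)\le\frac12\log T-\log\log T+C$.
\end{enumerate}
\end{theorem}

For example, at $T=60000$ part (i) bounds the regret by $6.2$, whatever $\mu$ is. The proofs of all theorems are in the appendices.

\subsection{Lower Bound}

The next bound holds for every algorithm, including randomized ones that know $T$.

\begin{theorem}\label{thm:lb1}
Let $K=1$ and $T\ge3$. Every algorithm satisfies
\[
\sup_{\mu\in(0,1)}\R_\mu(T)\ge\tfrac12\log T-\log\log T-C .
\]
\end{theorem}

The minimax regret is thus determined up to an additive constant. The hardest means are of order $1/\log T$, where $\frac{1-\mu}{2}\log(\mu^2T)$ is largest. The proof places a Beta prior at this scale and computes the best pace under each posterior.

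\begin{remark}
A lower bound $\Omega(1/\mu)$ is stated in \cite[Theorem 7]{VH} for algorithms that base their decisions on an unbiased estimate of $\mu$. Theorem \ref{thm:ub1} with $T=\mu^{-4}$ shows that no such bound holds for general algorithms. It fails even for algorithms whose pace depends only on $n$ and the sample mean, since \textsc{Pace}$(0)$ is one.
\end{remark}

\section{CTMAB with Multiple Arms}

\subsection{Upper Bound - Algorithm \textsc{Pace-UCB}}

Let $\hat\mu_{k,s}$ be the mean of the first $s$ rewards of arm $k$, and define the index
\[
U_{k,s}(n)=\max\Big\{q\in[\hat\mu_{k,s},1]:\ s\,d(\hat\mu_{k,s},q)\le\log^+\frac{n}{Ks}\Big\}.
\]
{\bf Algorithm \textsc{Pace-UCB}:} Use the first $K$ samples to play each arm once. For $n>K$, let $A_n$ maximize $U_{k,N_k(n-1)}(n)$ over $k$. For every $n\ge0$, take sample $n+1$ at pace
\begin{equation}\label{eq:y}
y_n=\frac{S_n+K}{n+K}.
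\end{equation}
The pace pools the rewards of all arms, so the algorithm never has to declare which arm is best. It is anytime, and for $K=1$ it is \textsc{Pace}$(0)$.

\begin{theorem}\label{thm:ubK}
Let $\Lambda=\log(2+\min\{1/\mu,\,T/K\})$. For every instance $\nu$ and every $T>0$, \textsc{Pace-UCB} satisfies the following.
\begin{enumerate}
\item[(i)] If $0<\Delta\le\mu$ and every nonzero $\Delta_k$ is at least $\Delta$, then
\[
\R_\nu(T)\le C\,\frac{K\mu}{\Delta}\log\Big(2+\frac{\Delta^2T}{K}\Big)+CK\Lambda .
\]
The last term can be dropped when $T\ge K/(\mu\Delta^2)$.
\item[(ii)] $\R_\nu(T)\le C\mu\sqrt{KT}+CK\Lambda$, and $\R_\nu(T)\le C\sqrt{KT}$.
\item[(iii)] If $0<\mu<1$, then $\limsup_{T\to\infty}\R_\nu(T)/\log T\le c(\nu)$, with $c(\nu)$ as in \eqref{eq:c}.
\end{enumerate}
\end{theorem}

In particular, the regret is always $O(K\mu\Delta^{-1}\log(2+T))$. This improves the first term of \eqref{eq:old} by a factor $1/\Delta$ and removes the second.

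The proof deals with two effects of pooling. First, suboptimal plays bias $y_n$ downwards by about $D_n/n$. Hardy's inequality shows that the total loss from this bias is at most a constant times the loss from those plays themselves. Second, $\ell(x)$ blows up as $x\to0$, so a long run on poor arms could stall the algorithm. We show that $y_n$ falls below $\mu/128$ with probability only $O((K/(n\mu))^4)$. On a fixed instance both effects are summable over $n$. What remains is the variance of $y_n$, which costs about $(1-\mu)/(2n)$ at sample $n$.

\subsection{Lower Bound}

\begin{theorem}\label{thm:lbK}
Let $K\ge2$, $0<\Delta\le m\le1/4$ and $T\ge K/\Delta^2$. For every algorithm there is an instance with $\mu\in[m,2m]$, and with gap $\Delta$ between the two largest means, on which
\[
\R_\nu(T)\ge\frac{(K-1)m}{16\Delta}\log\Big(1+\frac{\Delta^2T}{4K}\Big).
\]
\end{theorem}

Taking $\Delta=\sqrt{K/T}$ gives the lower bound $m\sqrt{KT}/150$ whenever $T\ge K/m^2$. Together with Theorem \ref{thm:ubK}, this yields the following.

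\begin{corollary}
Let $K\ge2$. For $0<\Delta\le m\le1/4$ and $T\ge K/(m\Delta^2)$, the minimax regret over instances with $\mu\in[m,2m]$ and gap at least $\Delta$ is $\Theta\big(\frac{Km}{\Delta}\log\frac{\Delta^2T}{K}\big)$. For $T\ge16K$, the minimax regret over all instances is $\Theta(\sqrt{KT})$. \textsc{Pace-UCB} attains both rates.
\end{corollary}

Call an algorithm, which may use $T$, {\bf consistent} if $\R_\nu(T)=o(T^\gamma)$ for all $\gamma>0$ and all $\nu\in(0,1)^K$.

\begin{theorem}\label{thm:asym}
Every consistent algorithm satisfies
\[
\liminf_{T\to\infty}\frac{\R_\nu(T)}{\log T}\ge c(\nu)\qquad\text{for Lebesgue-almost every }\nu\in(0,1)^K .
\]
Here $T$ runs through the powers of two, or through all reals if the algorithm is anytime. For $K=1$, consistency is not needed.
\end{theorem}

The exceptional set cannot be removed from this statement. For $K=1$, a constant pace $\theta$ has bounded regret when $\mu=\theta$.

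\begin{remark}
The bound $\Omega(K\mu/\Delta^2)$ of \cite[Theorem 9]{VH} contradicts Theorem \ref{thm:ubK}. For $K=2$, $\mu=1/4$ and $T=\Delta^{-3}$, our regret is $O(\Delta^{-1}\log(1/\Delta))$. In the notation of \cite{VH}, the proof there derives a regret of at least $\frac{\mu^2}{4}T^{p_m}(T^\psi-1)$ and treats this as larger than $\frac{\mu^2}{4}T^{p_m}$. That step needs $T^\psi>2$. The proof also assumes $T^\psi<\mu^2/(\mu-\Delta)^2$, and the two conditions are incompatible for small $\Delta$.
\end{remark}

\section{Conclusions}

The optimal asymptotic regret of the CTMAB is that of the DMAB plus $\frac{1-\mu}{2}\log T$, which is the price of learning how fast to sample. One anytime algorithm attains it, along with the optimal gap-dependent and worst-case rates. We have not shown that the term $K\Lambda$ is necessary at short horizons, and we have treated only the cost $\lambda/\tau$.

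\appendix

\section{Preliminaries}

In the upper bound proofs we let the algorithm continue past $T$, so that $A_n$, $X_n$ and $x_n$ are defined for all $n$. Our algorithms have $x_n\le1$. Hence $N\le T/2$, the sampling cost is at most $T/4$, and
\begin{equation}\label{eq:triv}
\R_\nu(T)\le T/2 .
\end{equation}
The next lemma replaces the random number of samples by a deterministic one of the right order. It covers both \textsc{Pace}$(a)$ and \textsc{Pace-UCB}.

\begin{lemma}\label{lem:trunc}
Let $y_n$ be as in \eqref{eq:y}. Suppose that $x_{n+1}\le y_n$ for all $n\ge0$, with equality whenever $S_n\ge1$. Let $T\ge K$ and $M=\lceil28\mu T+2\sqrt{KT}\rceil$. Then
\[
\R_\nu(T)\le\E D_M+\sum_{n=1}^M\E\,\ell(x_n)+C .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:sand}, it suffices to bound $\sum_{n\ge M}\E[(\Delta_{A_{n+1}}+\ell(x_{n+1}))\ind{N\ge n}]$. Let $n\ge M$. On $\{N\ge n\}$,
\[
T\ge t_n\ge\sum_{j=0}^{n-1}\frac{2(j+K)}{S_n+K}\ge\frac{n^2}{S_n+K}.
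\]
Since $n^2\ge4KT$, this gives $S_n\ge n^2/(2T)\ge K$. Thus $x_{n+1}=y_n$ and $\mu\le S_n/n\le y_n\le2S_n/n$. On this event we therefore have
\[
\Delta_{A_{n+1}}+\ell(x_{n+1})\le\frac{3y_n}{2}\le\frac{3S_n}{n}\le\frac3n\,e^{2S_n-n^2/(2T)} .
\]
Each reward has conditional mean at most $\mu$, so $\E e^{2S_n}\le e^{7\mu n}\le e^{n^2/(4T)}$. The $n$th term is at most $\frac3ne^{-n^2/(4T)}\le12T/n^3$. The sum is at most $CT/M^2\le C$.
\end{proof}

\section{Proof of Theorem \ref{thm:ub1}}

Put $q=1-\mu$ and $z_n=(S_{n-1}+1)/n$. Then $\E z_n=\mu+q/n$. The identity $\frac{n}{j+1}\binom{n-1}{j}=\binom{n}{j+1}$ gives the classical formula $\E[\mu/z_n]=1-q^n$. Therefore
\begin{equation}\label{eq:lap}
\E\,\ell(z_n)=\frac{q}{2n}-\frac{\mu q^n}{2}\le\frac{q}{2n}.
\end{equation}

\noindent{\bf Part (i).} Here $x_n=z_n$ and $N\le T/2$. By \eqref{eq:sand} and \eqref{eq:lap},
\[
\R_\mu(T)\le\frac q2\Big(1+\log\Big(1+\frac T2\Big)\Big)+\mu .
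\]
Since $q/2+\mu\le1$, the claim follows.

\medskip\noindent{\bf Part (ii).} Let $L=\log T$ and $a=L/2$. By \eqref{eq:triv} we may assume $a\ge1$. The paces $x_n$ and $z_n$ differ only on $\{S_{n-1}=0\}$, so
\[
\E\,\ell(x_n)-\E\,\ell(z_n)=\frac{q^{n-1}}{2}\Big(\mu^2a-\Big(\frac1n-\frac1{n+a}\Big)\Big).
\]
Take $M$ from Lemma \ref{lem:trunc} and let $b=\min\{a,1/\mu\}\in[1,M]$. Using $1-n\mu\le q^{n-1}\le1$,
\[
\sum_{n\le M}q^{n-1}\Big(\frac1n-\frac1{n+a}\Big)\ge\sum_{n\le b}\Big(\frac1n-\mu-\frac1a\Big)\ge\log b-2 .
\]
Also $\sum_nq^{n-1}\mu^2a\le\mu a$. Lemma \ref{lem:trunc} and \eqref{eq:lap} now give
\[
2\R_\mu(T)\le q\log M+\mu a-\log b+C,\qquad\text{where }M\le31\max\{\mu T,\sqrt T\}.
\]
If $\mu\le T^{-1/2}$, the right side is at most $L/2+C\le L-2\log L+C$.

Otherwise put $u=\mu L$, so that $b=L/\max\{2,u\}$. Since $q\log\mu\le\log\mu+1$, we have $q\log M\le L-u+\log u-\log L+C$. Hence
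\[
2\R_\mu(T)\le L-2\log L+\Big(\log u+\log\max\{2,u\}-\frac u2\Big)+C .
\]
The expression in parentheses is bounded above on $u>0$. \qed

\section{Proof of Theorem \ref{thm:lb1}}

Let $L=\log T$ and draw $\mu$ from the Beta$(2,L)$ distribution. In this proof expectations include the prior, for which
\[
\E\mu=\frac{2}{L+2},\qquad\E\frac1\mu=L+1 .
\]
We bound the Bayes regret $B=\E W$ from below, and may assume $B\le L$.

Let $\mathcal F_n$ be generated by $X_1,\dots,X_n$ and the private randomness. Given $\mathcal F_n$, the mean of $\mu$ is $m_n=(S_n+2)/(n+L+2)$. Its variance is $v_n=m_n(1-m_n)/h_n$, where $h_n=n+L+3$. Both $x_{n+1}$ and the event $\{N>n\}$ are $\mathcal F_n$-measurable. Minimizing over the pace, and using $\sqrt{1+z}\ge1+z/2-z^2/8$ for $z\ge0$, we get
\begin{align*}
\E[\ell(x_{n+1})\mid\mathcal F_n]&=\frac{x_{n+1}}2-m_n+\frac{m_n^2+v_n}{2x_{n+1}}\\
&\ge\sqrt{m_n^2+v_n}-m_n\ \ge\ \frac{1-m_n}{2h_n}-\frac{1}{8m_nh_n^2}.
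\end{align*}
By Jensen's inequality $\E[1/m_n]\le L+1$, and $\sum_{n\ge0}h_n^{-2}\le1/(L+2)$. Multiply by $\ind{N>n}$, sum over $n\ge0$, and use \eqref{eq:id}. This gives
\begin{equation}\label{eq:bayes}
B\ge\frac12\E\Big[(1-\mu)\sum_{n=0}^{N-1}\frac1{h_n}\Big]-\frac18
\ge\frac12\E\Big[(1-\mu)\log\Big(1+\frac{N}{L+3}\Big)\Big]-\frac18 .
\end{equation}

It remains to rule out that $N$ is small. On $F=\{N<\mu T/4\}$, \eqref{eq:sand} gives $W\ge\mu^2T/16$. So $\mathbf 1_F\le(16W/T)^{1/3}\mu^{-2/3}$, and by H\"older's inequality
\[
\Prb(F)\le(16L/T)^{1/3}(L+1)^{2/3}\le C/L .
\]
Let $G=\log\big(1+\frac{\mu T}{4(L+3)}\big)$, which lies in $[0,L]$. The last expectation in \eqref{eq:bayes} is at least
\[
\E G-L\,\E\mu-L\,\Prb(F)\ge L+\E\log\mu-\log(4(L+3))-C .
\]
Finally, $\E\log\mu\ge-\log(L+1)$ by Jensen's inequality. Hence $B\ge L/2-\log L-C$. \qed

\section{Preliminaries to prove Theorem \ref{thm:ubK}}

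We use the standard bounds
\begin{equation}\label{eq:kl}
\frac{(p-q)^2}{2\max\{p,q\}}\le d(p,q)\le\frac{(p-q)^2}{q(1-q)} .
\end{equation}
For $p<r<\mu<1$ we also have
\begin{equation}\label{eq:kl2}
\sqrt{d(p,\mu)}\ge\sqrt{d(p,r)}+\sqrt\mu-\sqrt r,\qquad d(p,\mu)\ge\frac\mu r\,d(p,r).
\end{equation}
For the first, $\partial_qd(p,q)=\frac{q-p}{q(1-q)}$ and \eqref{eq:kl} give $\partial_q\sqrt{d(p,q)}\ge1/(2\sqrt q)$ for $q>p$. The second holds because $d(p,\cdot)$ is convex and vanishes at $p$, and $\frac{\mu-p}{r-p}\ge\frac\mu r$.

We use the Chernoff bound and its maximal form, which follows from Doob's inequality: for real $s_0,z>0$,
\begin{equation}\label{eq:max}
\Prb\big(\exists s\ge s_0:\ \hat\mu_{1,s}\le\mu,\ d(\hat\mu_{1,s},\mu)\ge z\big)\le e^{-s_0z}.
\end{equation}
Lastly, for $s,g,h>0$, considering the cases $s\le1/g$ and $s>1/g$ shows that
\begin{equation}\label{eq:solve}
sg\le\log^+(h/s)\quad\Longrightarrow\quad s\le\frac{1+\log^+(hg)}{g}.
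\end{equation}

Let $U^*(n)=\inf_{s\ge1}U_{1,s}(n)$. Each index is nondecreasing in $n$, and so is $U^*(n)$. For $n>K$, the arm played at sample $n$ has index at least $U^*(n)$.

\begin{lemma}\label{lem:under}
Let $0<r<\mu$ and $n\ge1$.
\begin{enumerate}
\item[(a)] $\Prb(U^*(n)<r)\le CK\mu/(n(\mu-r)^2)$.
\item[(b)] $\Prb(U^*(n)<\mu/16)\le C(K/(n\mu))^4$.
\item[(c)] For fixed $K,\mu,r$ and $1<\gamma<\mu/r$, we have $\Prb(U^*(n)<r)=O(n^{-\gamma})$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\mu=1$ then $U^*(n)=1$, so assume $\mu<1$. Let $h=n/K$ and $\phi(s)=s^{-1}\log^+(h/s)$, which is nonincreasing. If $U^*(n)<r$, there is an $s$ with $\hat\mu_{1,s}<r$ and $d(\hat\mu_{1,s},r)>\phi(s)$. Call such an $s$ \emph{bad}.

(a) Put $\eta=\sqrt\mu-\sqrt r\ge(\mu-r)/(2\sqrt\mu)$. By \eqref{eq:kl2}, a bad $s$ satisfies $d(\hat\mu_{1,s},\mu)\ge(\sqrt{\phi(s)}+\eta)^2$. Let $s_i=he^{-\sqrt i}$ for $i\ge1$. By \eqref{eq:max}, a bad $s\ge s_1$ exists with probability at most $e^{-\eta^2h/e}\le e/(\eta^2h)$.

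Next, $s_{i+1}/s_i\ge1-1/(2\sqrt i)\ge1/2$ and $\phi(s_i)=\sqrt i/s_i$. By \eqref{eq:max}, a bad $s\in[s_{i+1},s_i]$ exists with probability at most
\[
\exp\Big(-s_{i+1}\big(\sqrt{\phi(s_i)}+\eta\big)^2\Big)\le\exp\Big(\frac12-\sqrt i-\eta\,i^{1/4}\sqrt{s_i}\Big).
\]
For $j\ge1$ put $w_j=\eta^2hje^{-j-1}$. At most $3j$ values of $i$ satisfy $j\le\sqrt i<j+1$, and for these $\eta\,i^{1/4}\sqrt{s_i}\ge\sqrt{w_j}$. The sum over $i\ge1$ is thus at most
\[
\sum_{j\ge1}3je^{1/2-j}e^{-\sqrt{w_j}}=\frac{3e^{3/2}}{\eta^2h}\sum_{j\ge1}w_je^{-\sqrt{w_j}}\le\frac{C}{\eta^2h}.
\]
The last step uses $w_{j+1}\le(2/e)w_j$ and $we^{-\sqrt w}\le C\min\{w,1/w\}$.

(b) Take $r=\mu/16$. For a bad $s$, the divergence $d(\hat\mu_{1,s},\mu)$ is at least $16\phi(s)$ by \eqref{eq:kl2}, and at least $\mu/4$ by \eqref{eq:kl}. It is therefore at least $8\phi(s)+\mu/8$. Applying \eqref{eq:max} on each block $[2^i,2^{i+1}]$ bounds the probability by
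\[
\sum_{i\ge0}(2^{i+1}/h)^4e^{-\mu2^i/8}\le C(\mu h)^{-4}.
\]

(c) Put $g=(1-\gamma r/\mu)\,d(r,\mu)>0$. For a bad $s$, the divergence $d(\hat\mu_{1,s},\mu)$ is at least $\frac\mu r\phi(s)$ and at least $d(r,\mu)$. It is therefore at least $\gamma\phi(s)+g$. A union bound gives $\sum_s(s/h)^\gamma e^{-gs}=O(n^{-\gamma})$.
\end{proof}

\section{Bounding the loss from the arm choices of \textsc{Pace-UCB}}

\begin{lemma}\label{lem:arm}
For every integer $M\ge1$ and $0<\epsilon\le\mu$,
\[
\E\sum_{n\le M}\Delta_{A_n}\ind{\Delta_{A_n}\ge\epsilon}\le C\,\frac{K\mu}{\epsilon}\log\Big(2+\frac{M\epsilon^2}{K\mu}\Big).
\]
Moreover, $\E D_M\le C\sqrt{K\mu M}$.
\end{lemma}
\begin{proof}
The first $K$ samples contribute at most $K\mu\le K\mu/\epsilon$. Let $Z_n=(\mu-U^*(n))^+$. Suppose that $n>K$ and $A_n=k$ with $\Delta_k\ge\epsilon$. Then either $\Delta_k\le2Z_n\ind{Z_n>\epsilon/2}$, or the index of arm $k$ is at least $\mu-\Delta_k/2$.

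For the first case, Lemma \ref{lem:under}(a) gives $\Prb(Z_n>z)\le\min\{1,CK\mu/(nz^2)\}$. Integrating,
\[
\E[Z_n\ind{Z_n>\epsilon/2}]\le C\min\Big\{\sqrt{\frac{K\mu}{n}},\ \frac{K\mu}{n\epsilon}\Big\}.
\]
Use the first bound for $n\le K\mu/\epsilon^2$ and the second for larger $n$. The sum over $n\le M$ has the required order.

Plays of arm $k$ in the second case number at most $\#\{s:U_{k,s}(M)\ge\mu-\Delta_k/2\}$. Put $g=\Delta_k^2/(32\mu)$. By the Chernoff bound and \eqref{eq:kl}, the expected number of $s$ with $\hat\mu_{k,s}>\mu_k+\Delta_k/4$ is at most $\sum_{s\ge1}e^{-sg}\le1/g$. Every other $s$ in the set satisfies $sg\le\log^+(M/(Ks))$, again by \eqref{eq:kl}. By \eqref{eq:solve}, arm $k$ therefore contributes at most
\[
\frac{32\mu}{\Delta_k}\Big(2+\log^+\frac{M\Delta_k^2}{K\mu}\Big).
\]
This expression is nonincreasing in $\Delta_k$, so we may replace $\Delta_k$ by $\epsilon$. Summing over $k$ proves the first claim.

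If $M\mu\le K$, then $D_M\le\mu M\le\sqrt{K\mu M}$. Otherwise take $\epsilon=\sqrt{K\mu/M}\le\mu$, and note that arms with $\Delta_k<\epsilon$ contribute at most $\epsilon M$.
\end{proof}

\begin{lemma}\label{lem:armasym}
For a fixed instance with $0<\mu<1$,
\[
\limsup_{n\to\infty}\frac{\E D_n}{\log n}\le\sum_{k:\,\Delta_k>0}\frac{\Delta_k}{d(\mu_k,\mu)}
\qquad\text{and}\qquad\sum_{n\ge1}\E\Big[\Big(\frac{D_n}{n}\Big)^2\Big]<\infty .
\]
\end{lemma}
\begin{proof}
Fix a suboptimal arm $k$ and $\mu_k<p<r<\mu$. Let $V=\#\{i\ge1:U^*(i)<r\}$ and $V'=\#\{s\ge1:\hat\mu_{k,s}>p\}$. Suppose that arm $k$ is played at sample $i\in(K,n]$ after $s$ earlier plays. Then $U^*(i)<r$, or $\hat\mu_{k,s}>p$, or $s\,d(p,r)\le\log n$. Hence
\[
N_k(n)\le1+V+V'+\frac{\log n}{d(p,r)} .
\]
By the Chernoff bound, $V'$ has all moments. By monotonicity, $\Prb(V\ge i)=\Prb(U^*(i)<r)$. So Lemma \ref{lem:under}(c) gives $\E V^\beta<\infty$ for some $\beta\in(1,2]$.

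Taking expectations, and then letting $p\downarrow\mu_k$ and $r\uparrow\mu$, proves the first claim. For the second, fix $p$ and $r$ for each arm and take the smallest $\beta$. Then $\E D_n^\beta=O(\log^\beta n)$. Since $D_n\le n$, we have $(D_n/n)^2\le(D_n/n)^\beta$, and the expectations are summable.
\end{proof}

\section{Bounding the loss from the pace of \textsc{Pace-UCB}}

\begin{lemma}\label{lem:stall}
There is an absolute constant $C_0\ge3$ such that, for $\mu>0$ and $n\ge C_0K/\mu$,
\[
\Prb(y_n<\mu/128)\le C\big(K/(n\mu)\big)^4 .
\]
\end{lemma}
\begin{proof}
Let $r=\mu/16$ and $m=\lceil n/2\rceil>K$. By Lemma \ref{lem:under}(b), it suffices to show that $U^*(m)\ge r$ implies $y_n\ge\mu/128$.

Assume $U^*(m)\ge r$. Let $J$ be the set of arms played at samples $m,\dots,n$, so that $\sum_{k\in J}N_k(n)\ge n/2$. Take $k\in J$ and $s=N_k(n)-1\ge1$. At its last play up to sample $n$, arm $k$ had index at least $r$. Hence $U_{k,s}(n)\ge r$.

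If $\hat\mu_{k,s}<r/2$, then \eqref{eq:kl} gives $sr/8\le\log^+(n/(Ks))$. With $z=n\mu/K$, \eqref{eq:solve} then gives
\[
s\le\bar s:=\frac{128(1+\log z)}{\mu}.
\]
So, whether or not $\hat\mu_{k,s}<r/2$, the total reward from arm $k$ is at least $\frac r2(N_k(n)-1-\bar s)$. Summing over $J$,
\[
\frac{S_n}{n}\ge\frac r2\Big(\frac12-\frac{K(1+\bar s)}{n}\Big)\ge\frac r2\Big(\frac12-\frac{129+128\log z}{z}\Big).
\]
For $z\ge C_0$ with $C_0$ large enough, this is at least $r/8=\mu/128$. Finally, $y_n\ge S_n/n$.
\end{proof}

Put $n_1=C_0K/\mu$. If $n\ge n_1$ and $y_n<\mu/128$, then $\ell(y_n)\le\mu^2/(2y_n)\le\mu^2n/K$. So Lemma \ref{lem:stall} gives
\begin{equation}\label{eq:stall}
\sum_{n\ge n_1}\E[\ell(y_n)\ind{y_n<\mu/128}]\le\frac{CK^3}{\mu^2}\sum_{n\ge n_1}n^{-3}\le CK .
\end{equation}
Let $\xi_n=\sum_{i\le n}(X_i-\mu_{A_i})$, which is a martingale with increments in $[-1,1]$. Since $S_n=n\mu-D_n+\xi_n$, for $n\ge1$ we have
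\begin{equation}\label{eq:err}
|y_n-\mu|\le\frac{K+D_n+|\xi_n|}{n},\qquad\E\xi_n^2\le\min\{n\mu,\ n\mu(1-\mu)+\E D_n\}.
\end{equation}
The last bound uses $\mu_k(1-\mu_k)\le\mu(1-\mu)+\Delta_k$.

\begin{lemma}\label{lem:pace}
For $T\ge K$ and $M$ as in Lemma \ref{lem:trunc},
\[
\sum_{n=0}^{M-1}\E\,\ell(y_n)\le C\Big(\E D_M+K\Lambda+\log\Big(2+\frac{\mu^2T}{K}\Big)\Big).
\]
\end{lemma}
\begin{proof}
For $n<n_1$ we have $\E y_n\le\mu+K/(n+K)$ and $\mu^2/y_n\le\mu^2(n+K)/K\le C\mu$. Thus $\E\,\ell(y_n)\le C\mu+K/(n+K)$. Since $M\le31T$, these terms sum to at most
\[
CK+K\log\big(1+\min\{n_1,M\}/K\big)\le CK\Lambda .
\]
If $\mu=0$, there are no other terms.

For $n_1\le n<M$, the event $\{y_n<\mu/128\}$ is covered by \eqref{eq:stall}. Off this event, $\ell(y_n)\le64(y_n-\mu)^2/\mu$. By \eqref{eq:err}, what remains is at most
\[
\frac C\mu\sum_{n_1\le n<M}\Big(\frac{K^2}{n^2}+\E\Big[\Big(\frac{D_n}{n}\Big)^2\Big]+\frac\mu n\Big).
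\]
The first part is at most $CK^2/(\mu n_1)\le CK$. The third is at most $C(1+\log^+(M/n_1))\le C\log(2+\mu^2T/K)$. For the second, Hardy's inequality states that $\sum_n(\frac1n\sum_{i\le n}a_i)^2\le4\sum_na_n^2$ for nonnegative $a_n$. It gives, on every sample path,
\[
\sum_{n\le M}\Big(\frac{D_n}{n}\Big)^2\le4\sum_{n\le M}\Delta_{A_n}^2\le4\mu D_M .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:ubK}}

For $T<K$, parts (i) and (ii) follow from \eqref{eq:triv}. Let $T\ge K$, so that $M\le C(\mu T+\sqrt{KT})$. Lemmas \ref{lem:trunc} and \ref{lem:pace} give
\begin{equation}\label{eq:master}
\R_\nu(T)\le C\Big(\E D_M+K\Lambda+\log\Big(2+\frac{\mu^2T}{K}\Big)\Big).
\end{equation}

\noindent{\bf Part (i).} Apply Lemma \ref{lem:arm} with $\epsilon=\Delta$. Since $\Delta\le\mu$,
\[
\frac{M\Delta^2}{K\mu}\le C\Big(\frac{\Delta^2T}{K}+\Delta\sqrt{\frac TK}\Big)\le C\Big(1+\frac{\Delta^2T}{K}\Big),
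\]
so $\E D_M$ has the required order. So does the last term of \eqref{eq:master}, which is at most $\log(2+\Delta^2T/K)+2\log(\mu/\Delta)$. If $T\ge K/(\mu\Delta^2)$, then $\Lambda\le\log(2+\Delta^2T/K)$, and $K\Lambda$ is absorbed as well.

\medskip\noindent{\bf Part (ii).} By Lemma \ref{lem:arm},
\[
\E D_M\le C\Big(\mu\sqrt{KT}+\big(K\cdot\mu\sqrt{KT}\big)^{1/2}\Big)\le C\big(\mu\sqrt{KT}+K\big).
\]
Also $\log(2+\mu^2T/K)\le C(1+\mu\sqrt{T/K})$. This proves the first bound. The second follows because $K\Lambda\le K\log(2+T/K)\le C\sqrt{KT}$.

\medskip\noindent{\bf Part (iii).} Here implied constants may depend on $\nu$. For $y\ge\mu/128$,
\[
\ell(y)\le\frac{(y-\mu)^2}{2\mu}+\frac{64|y-\mu|^3}{\mu^2}.
\]
Azuma's inequality gives $\E|\xi_n|^3\le Cn^{3/2}$, and $(D_n/n)^3\le(D_n/n)^2$. So \eqref{eq:err} and Lemma \ref{lem:armasym} give $\sum_n\E|y_n-\mu|^3<\infty$. Together with Minkowski's inequality, they also give
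\begin{align*}
\Big(\sum_{n=1}^{M}\E(y_n-\mu)^2\Big)^{1/2}&\le\Big(\sum_{n=1}^{M}\frac{\E\xi_n^2}{n^2}\Big)^{1/2}+O(1)\\
&\le\big(\mu(1-\mu)\log M\big)^{1/2}+O(1).
\end{align*}
The terms with $n<n_1$ and the terms in \eqref{eq:stall} add $O(1)$. Hence
\[
\sum_{n=0}^{M-1}\E\,\ell(y_n)\le\frac{1-\mu}{2}\log M+O\big(\sqrt{\log M}\big).
\]
Since $\log M=\log T+O(1)$, Lemmas \ref{lem:trunc} and \ref{lem:armasym} complete the proof. \qed

\section{Preliminaries to prove Theorems \ref{thm:lbK} and \ref{thm:asym}}

We use two standard facts \cite[Theorem 14.2 and Lemma 15.1]{LS}. First, for any laws $P,P'$ and any event $F$,
\[
P(F)+P'(F^c)\ge\tfrac12e^{-\mathrm{KL}(P,P')}.
\]
Second, let $P,P'$ be the laws of $M$ rounds of a DMAB algorithm on two instances that differ only in arm $k$, with means $\mu_k$ and $\mu_k'$. Then $\mathrm{KL}(P,P')$ equals $d(\mu_k,\mu_k')$ times the expected number of plays of arm $k$ under $P$.

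\begin{lemma}\label{lem:two}
Let arm $1$ be best in $\nu$, and let $\Delta_k>0$. Obtain $\nu'$ by raising $\mu_k$ to $\mu+\delta$, where $0<\delta<1-\mu$. Let $M=\lfloor\mu T/4\rfloor$. Every algorithm satisfies
\[
\R_\nu(T)+\R_{\nu'}(T)\ge\frac M4\min\{\Delta_k,\delta\}\exp\big(-\E_\nu[N_k(N)]\,d(\mu_k,\mu+\delta)\big).
\]
\end{lemma}
\begin{proof}
Define an $M$-round DMAB algorithm that simulates the given algorithm for $\min\{N,M\}$ samples and plays arm $1$ afterwards. Consider either instance, and let $\bar\mu\ge\mu$ be its best mean. The sum of the gaps of the arms played is at most $D_N+\bar\mu(M-N)^+$. This is at most $W$ by \eqref{eq:sand}, since
\[
\frac{(N-\bar\mu T/2)^2}{T}\ge\bar\mu\Big(\frac{\bar\mu T}{4}-N\Big)^+ .
\]
Let $F$ be the event that the DMAB algorithm plays arm $k$ at least $M/2$ times. Then $\R_\nu(T)\ge\frac M2\Delta_k\Prb_\nu(F)$ and $\R_{\nu'}(T)\ge\frac M2\delta\,\Prb_{\nu'}(F^c)$. The DMAB algorithm plays arm $k$ at most $N_k(N)$ times, so the two facts above give the result.
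\end{proof}

\section{Proof of Theorem \ref{thm:lbK}}

Let $\nu=(m,m-\Delta,\dots,m-\Delta)$. For $k\ge2$, obtain $\nu^k$ by raising arm $k$ to $m+\Delta$. Let $R$ be the largest regret on these $K$ instances, which we may assume is finite.

Some $k\ge2$ has $\E_\nu N_k(N)\le R/((K-1)\Delta)$. By \eqref{eq:kl}, $d(m-\Delta,m+\Delta)\le8\Delta^2/m$. Since $mT\ge8$, we have $\lfloor mT/4\rfloor\ge mT/8$. Put $w=8\Delta R/((K-1)m)$. Lemma \ref{lem:two} with $\delta=\Delta$ gives $2R\ge\frac{mT\Delta}{32}e^{-w}$, and hence
\[
we^w\ge\frac{\Delta^2T}{8K}.
\]
Since $e^{2w}-1\ge2we^w$, we get $w\ge\frac12\log(1+\Delta^2T/(4K))$, which is the claim. \qed

\section{Proof of Theorem \ref{thm:asym}}

By \eqref{eq:id}, $\R_\nu(T)\ge\E D_N+H$, where $H=\E\sum_{n\le N}\ell(x_n)$. We bound the two terms separately.

\medskip\noindent{\bf The arm term.} Take logarithms in Lemma \ref{lem:two}, use consistency, and let $\delta\downarrow0$. For every $\nu\in(0,1)^K$ this gives
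\begin{equation}\label{eq:LR}
\liminf_{T\to\infty}\frac{\E D_N}{\log T}\ge\sum_{k:\,\Delta_k>0}\frac{\Delta_k}{d(\mu_k,\mu)} .
\end{equation}
This is the only use of consistency, and the sum is empty when $K=1$.

\medskip\noindent{\bf Paces as predictions.} Fix $\mu_2,\dots,\mu_K$, and let $\mu'$ be their maximum, with $\mu'=0$ if $K=1$. By symmetry and Fubini's theorem, it suffices to treat almost every $\theta=\mu_1\in(\mu',1)$. Fix rationals $\mu'<u<v<1$ and $0<\epsilon<1/4$. Consider $\theta\in I=[u,v]$, let $T$ be a large power of two, and put $M=\lfloor uT/8\rfloor$.

Let $Y_1,Y_2,\dots$ be the successive rewards of arm $1$. Let $\omega$ collect the private randomness and the reward sequences of the other arms. Its law does not depend on $\theta$.

If the $j$th play of arm $1$ occurs by time $T$, let $z_j$ be the point of $I$ nearest to the pace of that sample. Otherwise let $z_j=u$. Then $z_j$ is a function of $(\omega,Y_1,\dots,Y_{j-1})$. Let $P_\theta$ be the law of $(\omega,Y_1,\dots,Y_M)$. Let $Q$ be the law under which $\omega$ has the same distribution and each $Y_j$ is conditionally Bernoulli$(z_j)$. Note that $Q$ does not depend on $\theta$. By the chain rule and \eqref{eq:kl},
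\begin{equation}\label{eq:chain}
\mathrm{KL}(P_\theta,Q)=\E\sum_{j\le M}d(\theta,z_j)\le\frac{1}{u(1-v)}\,\E\sum_{j\le M}(z_j-\theta)^2 .
\end{equation}

The function $\ell$ decreases on $(0,\theta]$ and increases on $[\theta,\infty)$. So the $j$th play of arm $1$, if it occurs by time $T$, has pace loss at least $\ell(z_j)\ge(z_j-\theta)^2/(2v)$.

We must also account for plays that do not occur. Suppose that $N_1(N)<M$. If $N<uT/4$, then \eqref{eq:sand} gives $W\ge u^2T/16\ge uM/2$. If $N\ge uT/4\ge2M$, then $W\ge D_N\ge(u-\mu')M$. Hence $M\,\Prb(N_1(N)<M)\le2\R_\nu(T)/(u-\mu')$. Each missing play has $(z_j-\theta)^2\le(v-u)^2$, so
\begin{equation}\label{eq:miss}
\frac1{2v}\,\E\sum_{j\le M}(z_j-\theta)^2\le H+\kappa\,\R_\nu(T),\qquad\kappa=\frac{(v-u)^2}{v(u-\mu')} .
\end{equation}

\noindent{\bf Rissanen's argument.} Let
\[
F_\theta=\Big\{\Big|\frac1M\sum_{j\le M}Y_j-\theta\Big|\le M^{\epsilon-1/2}\Big\}.
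\]
By Chebyshev's inequality, $P_\theta(F_\theta)\to1$. By Fubini's theorem, $\int_IQ(F_\theta)\,d\theta\le2M^{\epsilon-1/2}$. So $Q(F_\theta)\le M^{2\epsilon-1/2}$ outside a set of $\theta$ of measure at most $2M^{-\epsilon}$. These measures are summable as $T$ runs through the powers of two. By the Borel--Cantelli lemma and data processing, almost every $\theta\in I$ satisfies
\begin{equation}\label{eq:ris}
\mathrm{KL}(P_\theta,Q)\ge P_\theta(F_\theta)\log\frac1{Q(F_\theta)}-\log2\ge\Big(\frac12-2\epsilon-o(1)\Big)\log T .
\end{equation}

\noindent{\bf Conclusion.} Combining \eqref{eq:LR}--\eqref{eq:ris}, for almost every $\theta\in I$ and along the powers of two,
\[
(1+\kappa)\liminf\frac{\R_\nu(T)}{\log T}\ge\sum_{k\ge2}\frac{\Delta_k}{d(\mu_k,\theta)}+\frac{u(1-v)}{2v}\cdot\rho,
\]
where $\rho=\liminf\,\E\sum_{j\le M}(z_j-\theta)^2\big/\big(u(1-v)\log T\big)$. To evaluate $\rho$ we sharpen \eqref{eq:chain} by a factor of two. For $z,\theta\in I$,
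\[
d(\theta,z)=\int_\theta^z\frac{t-\theta}{t(1-t)}\,dt\le\frac{(z-\theta)^2}{2u(1-v)} .
\]
With the equality in \eqref{eq:chain} and with \eqref{eq:ris}, this gives $\rho\ge1-4\epsilon$.

There are only countably many triples $(u,v,\epsilon)$. So, for almost every $\theta$, we may let $u\uparrow\theta$, $v\downarrow\theta$ and $\epsilon\downarrow0$. Then $\kappa\to0$ and $u(1-v)/(2v)\to(1-\theta)/2$. This proves the bound $c(\nu)$ along the powers of two.

Finally, let the algorithm be anytime and let $T'\le T$. If no sample falls in $(T',T]$, then \eqref{eq:id} shows that $W$ does not decrease from $T'$ to $T$. Otherwise, let $x$ be the pace of the first such sample. The last term of \eqref{eq:id} at time $T'$ is at most $\ell(x)+1$, and $\ell(x)$ is counted at time $T$. Hence $\R_\nu(T)\ge\R_\nu(T')-1$. Taking $T'$ to be the largest power of two not exceeding $T$ extends the bound to all real $T$. \qed

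\end{document}
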